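# Winning Before Learning: Sharp Bounds on the Time to Win in Games of Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

A gambler bets on a sequence drawn from an unknown member $\mu$ of a countable class, in which $\mu$ has weight $e^{-d_\mu}$. Hutter proved that if an informed gambler earns $\varepsilon$ per round, the Bayes scheme has positive expected profit after $O(d_\mu/\varepsilon^2)$ rounds. He interpreted this as the time needed to learn $\mu$. We ask whether any scheme can win sooner.

If the advantage is present in every round and some upper bound on the number of rounds is known, the time to win is only $d_\mu/\ln(1+\varepsilon)\approx d_\mu/\varepsilon$. For even-money bets and for roulette this is optimal up to an additive term independent of the size of the class. If either assumption is dropped, the optimal time for even-money bets is $d_\mu/C(\varepsilon)\approx 2d_\mu/\varepsilon^2$, where $C$ is Kelly's growth rate. Between the two times the best guaranteed profit is exponentially small, and we determine its exponent. For independent rounds the time to win depends on the ratio of the largest to the smallest advantage, and we determine it up to a squared logarithm.

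## 1 Introduction

### 1.1 Games of Chance

Suppose that a game is favourable to someone who knows the law $\mu$ of its outcomes. A gambler who knows only a class $M\ni\mu$ may lose money at first. Hutter [1, 2] studied the scheme $\Lambda_\xi$, which acts optimally for the Bayes mixture $\xi=\sum_\nu w_\nu\nu$. He showed that its expected profit is positive after

$$n>(2p_\Delta/\bar p)^2\,d_\mu,\qquad d_\mu:=\ln(1/w_\mu) \tag{1}$$

rounds. Here $\bar p$ is the informed average profit and $p_\Delta$ is the range of the profits.

He also gave a heuristic reason why (1) should have the right order. A signal of size $\bar p$ needs about $(p_\Delta/\bar p)^2$ repetitions to convey one bit, and about $d_\mu$ bits are needed to identify $\mu$. Bounds for prediction with expert advice [3] improve the constant in (1) but have the same order.

### 1.2 The Time to Win

This argument presumes that one has to learn in order to win. We test the presumption by optimizing the time to win over all schemes.

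The answer depends on two things: whether the informed gambler's edge $\varepsilon$ is present in every round or only on average, and whether a bound on the number of rounds is known. For even-money bets and a class of $N=e^d$ environments, or an environment of weight $e^{-d}$, the worst-case times are as follows.

| Edge | Bound on horizon | Time to win, to leading order |
|---|---|---|
| $\ge\varepsilon$ on average | known or unknown | $d/C(\varepsilon)\approx 2d/\varepsilon^2$ |
| $\ge\varepsilon$ in every round | unknown | $d/C(\varepsilon)$ |
| $\ge\varepsilon$ in every round | known | $d/\ln(1+\varepsilon)\approx d/\varepsilon$ |
| in $[\varepsilon,\varepsilon']$, independent rounds | known | $d\,\varepsilon'/\varepsilon$, up to a factor $O(\ln^2(2\varepsilon'/\varepsilon))$ |

For $N=10^6$ and $\varepsilon=1\%$, bound (1) gives 2.2 million rounds and $d/C(\varepsilon)$ is about 276,000. The optimal time in the third row lies between 1251 and 1389.

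### 1.3 Contents

**Section 2** fixes the notation.

**Section 3** proves the main result. Theorem 1 gives a scheme that wins in time $d_\mu/\ln(1+\varepsilon)$ in any finite game. Theorem 2 gives the matching lower bound, using environments that are all favourable but whose mixture offers no profitable bet.

**Section 4** shows that both assumptions are needed (Theorem 3).

**Section 5** determines how much can be won (Theorem 4).

**Section 6** treats independent rounds (Theorem 5).

**Section 7** discusses related work and open problems.

## 2 Setup

### 2.1 Games, Schemes and Edges

Outcomes $x$ and actions $y$ range over finite sets. A unit stake on $y$ yields profit $p_{xy}\in[-1,p_{\max}]$, where $p_{\max}\ge0$. After each history $x_{<t}=x_1\dots x_{t-1}$, a *scheme* places nonnegative stakes of total size at most 1 on the actions. Only expectations will matter, so this is equivalent to choosing at random between the actions and passing.

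An *environment* $\mu$ specifies $\mu(x_t|x_{<t})$ after every history. Let $P_n^\mu$ be the scheme's $\mu$-expected total profit in rounds $1,\dots,n$. The scheme *wins in $\mu$ at time $n$* if $P_n^\mu>0$.

The *edge* of $\mu$ after $x_{<t}$ is

$$\max\Big\{0,\ \max_y\sum_x\mu(x|x_{<t})\,p_{xy}\Big\}.$$

The informed average profit $\bar p_n^\mu$ is the expected edge, averaged over the first $n$ rounds. We say that $\mu$ has *persistent edge* $\varepsilon$ if its edge is at least $\varepsilon$ after every history. Throughout, $0<\varepsilon<1$.

A *class* $M$ is a countable family of environments with weights $w_\nu>0$ summing to 1. Repetitions are allowed. The scheme may depend on $M$ and on the weights.

Let $T(N,\varepsilon)$ be the least $n$ with the following property: for every class of at most $N$ environments with persistent edge $\varepsilon$, some scheme wins in all of them at time $n$.

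Our lower bounds use the linearity of $P_n^\mu$ in the measure $\mu$:

> $(*)$ If a mixture of the environments has edge 0 throughout the first $n$ rounds, then no scheme wins in all of them at time $n$.

### 2.2 The Even-Money Game

In this game $x_t\in\{\pm1\}$, and a net stake $y_t\in[-1,1]$ yields $x_ty_t$. Winning amounts to predicting with fewer expected errors than coin tossing. An environment is described by its *bias* $a_t=\mathbf E[x_t|x_{<t}]$, and its edge is $|a_t|$. We write $\lambda$ for the fair coin, and put

$$C(a):=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a)=\tfrac12a^2+O(a^4).$$

This is Kelly's growth rate [4]. It is even and convex, and $C'=\operatorname{artanh}$.

## 3 Winning Before Learning

### 3.1 Upper Bound

**Theorem 1 (Early win).** *For every game, class $M$ and horizon $h$ there is a scheme with the following property. For all $\varepsilon$, all $\mu\in M$ with persistent edge $\varepsilon$, and all $n\le h$,*

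$$P_n^\mu\ \ge\ (1+p_{\max})^{1-h}\,\big(w_\mu(1+\varepsilon)^n-1\big).$$

*In particular, the scheme wins in $\mu$ at all times $n$ with $d_\mu/\ln(1+\varepsilon)<n\le h$.*

Nothing is assumed about the other members of $M$, and $\varepsilon$ need not be known. The proof combines two classical ideas. Reinvesting everything maximizes expected wealth [4], and capital can be split among strategies [5].

*Proof.* Let $y_t^\nu$ maximize the $\nu$-expected profit after $x_{<t}$, and put

$$W_t^\nu:=\prod_{s\le t}(1+p_{x_sy_s^\nu})\in[0,(1+p_{\max})^t].$$

Let $c=(1+p_{\max})^{1-h}$. In round $t\le h$, stake $c\,w_\nu W_{t-1}^\nu$ on $y_t^\nu$ for each $\nu$. These stakes sum to at most 1. The profits telescope to

$$c\Big(\sum_\nu w_\nu W_n^\nu-1\Big)\ \ge\ c\,(w_\mu W_n^\mu-1).$$

Each factor of $W_n^\mu$ is nonnegative and has conditional $\mu$-expectation at least $1+\varepsilon$. Hence $\mathbf E_\mu W_n^\mu\ge(1+\varepsilon)^n$. ∎

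### 3.2 Lower Bound

Call a game *two-sided with slope* $\gamma>0$ if there are a law $u$ on the outcomes, actions $y_+,y_-$, and a function $g$ from outcomes to $[-1,1]$ such that

$$\mathbf E_up_{xy}\le0\ \text{ for all }y,\qquad \mathbf E_up_{xy_\pm}=0,\qquad \mathbf E_ug=0,\qquad \pm\mathbf E_u[g(x)p_{xy_\pm}]\ge\gamma .$$

This is a mild condition. Suppose that two actions break even under a law $u$ with no profitable action. Suppose also that their profit functions $p_\pm$ are nonzero in $L^2(u)$ and are not positive multiples of each other. Then a small multiple of $p_+/\|p_+\|-p_-/\|p_-\|$ serves as $g$.

The even-money game has slope 1, with $u$ uniform and $g(x)=x$. So does roulette with 37 pockets and single-number bets paying 35 to 1. There $u$ gives probability $1/36$ to each of two pockets and is uniform on the rest, and $g$ equals $+1$ and $-1$ on these two pockets and 0 elsewhere.

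**Theorem 2 (Optimal time to win).** *In a two-sided game with slope $\gamma>\varepsilon$, put $\alpha=\varepsilon/\gamma$. Then for every $N$,*

$$\frac{\ln N-\ln\frac4{1-\alpha^2}}{\ln(1+\alpha)}+1\ <\ T(N,\varepsilon)\ \le\ \frac{\ln N}{\ln(1+\varepsilon)}+1 .$$

For $\gamma=1$, the gap between the two bounds does not depend on $N$. For any fixed two-sided game, $T=\Theta(\varepsilon^{-1}\ln N)$ when $\varepsilon$ is small and $N$ is large.

### 3.3 Proof of Theorem 2

The upper bound is Theorem 1 with uniform weights. For the lower bound we construct a *balanced class* $\nu_1,\dots,\nu_N$. It depends on a threshold $\eta$ with

$$0<\eta\le\eta_*:=\frac{1-\alpha}{1+\alpha}.$$

The environments have the form

$$\nu_i(x|x_{<t})=u(x)\,(1+a_ig(x)),\qquad \alpha\le|a_i|\le\alpha':=\alpha\frac{1+\eta}{1-\eta}\le1,$$

where $a_i$ depends on $x_{<t}$. One of $y_\pm$ then has expected profit at least $\gamma|a_i|\ge\varepsilon$. So every $\nu_i$ has persistent edge $\varepsilon$.

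To choose the $a_i$, we maintain a probability vector $v$, initially uniform. Let $m_t$ be its largest entry after $t$ rounds, and let $\tau$ be the first $t\ge0$ with $m_t>\eta$.

In a round $t\le\tau$, sort the entries of $v$ in decreasing order. Their alternating sum $\Delta$ lies in $[0,m_{t-1}]$. The odd places carry mass $(1+\Delta)/2$, and the even places carry mass $(1-\Delta)/2$. Put

$$a_i=\alpha\ \text{ at odd places},\qquad a_i=-\alpha\frac{1+\Delta}{1-\Delta}\ \text{ at even places}.$$

Then $\sum_iv_ia_i=0$, and

$$|a_i|\le\alpha\frac{1+m_{t-1}}{1-m_{t-1}}\le\alpha'. \tag{2}$$

After $x_t$ is observed, replace $v_i$ by $v_i(1+a_ig(x_t))$. The result is again a probability vector. In rounds $t>\tau$, put $a_i=\alpha$ for all $i$.

By induction, $\frac1N\nu_i(x_{1:t})=v_i\prod_{s\le t}u(x_s)$ for $t\le\tau$. Thus $v$ is the posterior, and the uniform mixture of the class has conditional law exactly $u$ in every round $t\le\tau$.

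**Lemma 1.** *If $(1+\alpha)^{n-1}\le N\eta/(1+\eta)^2$, then $\tau\ge n$ on every sequence.*

*Proof.* The function $\phi(m)=m/(1+m)^2$ increases on $[0,1]$. We claim that

$$\phi(m_t)\le(1+\alpha)\,\phi(m_{t-1})\qquad\text{for }1\le t\le\tau.$$

Write $m=m_{t-1}$ and $m_t=m(1+z)$. The claim is clear if $z\le0$. Otherwise (2) gives $z\le\alpha\frac{1+m}{1-m}$, which is equivalent to $z\le\alpha+\frac{2zm}{1+m}$. Therefore

$$1+z\le(1+\alpha)\Big(1+\frac{zm}{1+m}\Big)^2=(1+\alpha)\Big(\frac{1+m_t}{1+m}\Big)^2,$$

which is the claim.

Now $\phi(m_0)\le1/N$. So $\tau\le n-1$ would imply $\phi(m_\tau)\le(1+\alpha)^{n-1}/N\le\phi(\eta)$, contradicting $m_\tau>\eta$. ∎

Take $\eta=\eta_*$, for which $\phi(\eta)=(1-\alpha^2)/4$. By Lemma 1 and $(*)$, no scheme wins in all $\nu_i$ at any time $n$ with $(1+\alpha)^{n-1}\le N(1-\alpha^2)/4$. This proves Theorem 2. ∎

### 3.4 Information-Theoretic Interpretation

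Consider the even-money game without a limit on stakes. A unit of capital can be turned into any final wealth $W\ge0$ with $\mathbf E_\lambda W=1$. The largest value of $\mathbf E_\mu\ln W$ is the relative entropy of $\mu$ from $\lambda$. The largest value of $\ln\mathbf E_\mu W$ is the max-divergence $\ln\max_x\mu(x)/\lambda(x)$; see [4, 6].

For a constant edge $\varepsilon$, these quantities are $nC(\varepsilon)$ and $n\ln(1+\varepsilon)$. Learning requires the first to reach $d_\mu$. Winning requires this only of the second. Indeed, once $w_\mu\mu(x)>\lambda(x)$ for a single string $x$, the mixture cannot be a fair coin. Theorem 2 shows that, up to a constant factor in $w_\mu$, this is the only obstruction in the worst case.

## 4 Unknown Horizon and Average Edge

From here on we consider the even-money game, and write $C=C(\varepsilon)$.

### 4.1 Statement

**Theorem 3 (Kelly time).**

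*(i) For every class there is a scheme with $P_n^\mu\ge\varepsilon(n-d_\mu/C)$ for all $n$ and all $\mu\in M$ with persistent edge $\varepsilon$.*

*(ii) For every class there is a scheme that wins in $\mu\in M$ at every time $n>d_\mu/C$ for which $\bar p_n^\mu\ge\varepsilon$.*

*(iii) There is a class, all of whose members have persistent edge $\varepsilon$, with the following property. For every scheme, every $R>C$ and all sufficiently large $n$, some $\mu\in M$ has $d_\mu\le Rn$ and $P_n^\mu\le0$.*

*(iv) For every $n$ there is a class of at most $e^{nC+O(\ln n)}$ environments with $\bar p_n^\mu\ge\varepsilon$ such that no scheme wins in all of them at time $n$.*

Parts (i) and (ii) are variants of familiar mixture bounds. They identify the benchmark which (iii) and (iv) show to be optimal.

Theorem 1 applies to the class in (iii) for every finite $h$, however large. So the absence of any bound on the horizon costs a factor $\ln(1+\varepsilon)/C\approx2/\varepsilon$, and no doubling trick can avoid this. Since $\Lambda_\xi$ uses no horizon, (iii) also shows that the order of (1) is correct for $\Lambda_\xi$.

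### 4.2 Proof of (i) and (ii)

Let $a_t$ and $\hat a_t$ be the biases of $\mu$ and $\xi$. Let $k_t$ be the relative entropy of the conditional law of $\mu$ from that of $\xi$. By the chain rule and $\xi\ge w_\mu\mu$,

$$\sum_{t\le n}\mathbf E_\mu k_t\le d_\mu .$$

Let $y_t$ be $\kappa\operatorname{artanh}\hat a_t$, clipped to $[-1,1]$, where $\kappa>0$ is a parameter. This softens the threshold rule $\Lambda_\xi$, in the spirit of [7]. We claim that, $\mu$-almost surely,

$$a_ty_t\ \ge\ \min\{|a_t|,\ \kappa C(a_t)\}-\kappa k_t. \tag{3}$$

This is clear if $a_ty_t=|a_t|$. That case includes $|\hat a_t|=1$, which forces $a_t=\hat a_t$. Otherwise $a_ty_t\ge\kappa a_t\operatorname{artanh}\hat a_t$, and (3) follows from

$$k_t=C(a_t)-a_t\operatorname{artanh}\hat a_t-\tfrac12\ln(1-\hat a_t^2)\ \ge\ C(a_t)-a_t\operatorname{artanh}\hat a_t .$$

For (i), take $\kappa=\varepsilon/C$. The minimum in (3) is then at least $\varepsilon$. Take expectations and sum over $t$.

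For (ii), take $\kappa=1/C'(\varepsilon)$. Convexity gives $\kappa C(a_t)\ge\kappa C+|a_t|-\varepsilon$ and $\kappa C\le\varepsilon$. So the minimum in (3) is at least $|a_t|-\varepsilon+\kappa C$. Summing gives

$$P_n^\mu\ge n(\bar p_n^\mu-\varepsilon)+\kappa(nC-d_\mu).\qquad∎$$

### 4.3 Proof of (iii) and (iv)

For $\theta\ge0$ define

$$\psi_a(\theta):=\tfrac12(1+a)^{1+\theta}+\tfrac12(1-a)^{1+\theta},\qquad I(R):=\sup_{\theta\ge0}\{\theta R-\ln\psi_\varepsilon(\theta)\}. \tag{4}$$

The function $\ln\psi_\varepsilon$ vanishes at 0 and has slope $C$ there. Hence $I(R)>0$ for $R>C$.

For $N\ge2$, let $M_N$ be the balanced class with $\alpha=\varepsilon$ and $\eta=\min\{\eta_*,1/\ln N\}$.

**Lemma 2.** *For every scheme,*

$$\frac1N\sum_{\nu\in M_N}P_n^\nu\le\varepsilon\sum_{t\le n}\lambda(\tau<t).$$

*If $n\to\infty$ and $\frac1n\ln N\to R>0$, then $\limsup\frac1n\ln\lambda(\tau<n)\le-I(R)$.*

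*Proof.* The uniform mixture has bias 0 in rounds $t\le\tau$ and bias $\varepsilon$ afterwards. It gives $\tau$ the same distribution as $\lambda$ does. This proves the first claim.

Let $\Phi_t=\sum_iv_i^{1+\theta}$ after $t$ rounds, so that $\Phi_0=N^{-\theta}$. By convexity, $\psi_a(\theta)$ is at least 1 and is nondecreasing in $|a|$. Hence $\Phi_t\,\psi_{\alpha'}(\theta)^{-t}$, stopped at $\tau$, is a $\lambda$-supermartingale. Since $\Phi_\tau>\eta^{1+\theta}$, Markov's inequality gives

$$\lambda(\tau<n)\le\eta^{-1-\theta}N^{-\theta}\psi_{\alpha'}(\theta)^n.$$

In the limit considered, $\alpha'\to\varepsilon$ and $\ln(1/\eta)=o(n)$. Take logarithms, divide by $n$, pass to the limit, and optimize over $\theta$. ∎

*Proof of (iii).* For each nonempty string $\omega$, each $j\ge1$ and each $\nu\in M_{2^j}$, include the environment that first outputs $\omega$ deterministically and then runs $\nu$. Give it weight $4^{-|\omega|}2^{-j}/(j(j+1))$. These weights sum to 1, and every member has persistent edge $\varepsilon$.

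Fix a scheme. If its net stake is always 0, it never wins. Otherwise take a shortest history after which its net stake $y$ is nonzero, and extend that history by $-\operatorname{sign}y$ to obtain $\omega$. The scheme loses exactly $|y|$ on $\omega$.

Choose $R'\in(C,R)$ and put $j=\lceil R'n/\ln2\rceil$. By Lemma 2, the average of $P_n^\mu$ over the $2^j$ environments indexed by $(\omega,j)$ is at most $-|y|+o(1)$. So one of them has $P_n^\mu<0$ for large $n$. All of them have $d_\mu=R'n+O(\ln n)$. ∎

*Proof of (iv).* For $c\in\{\pm1\}^n$, let $B_c=\{x:\sum_tc_tx_t\ge\varepsilon n\}$. The usual estimate for binomial coefficients gives $\lambda(B_c)\ge e^{-nC-O(\ln n)}$.

Choose $\lceil n/\lambda(B_c)\rceil$ centres independently and uniformly. The expected number of uncovered strings is at most $(2/e)^n<1$, so some choice covers $\{\pm1\}^n$. Assign each string to one set $B_c$ containing it, and let $\mu_c$ be uniform on the cell of $c$ whenever that cell is nonempty.

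Betting on $c$ earns at least $\varepsilon n$ under $\mu_c$, so $\bar p_n^{\mu_c}\ge\varepsilon$. But $\lambda$ is a mixture of the $\mu_c$, so $(*)$ applies. ∎

## 5 How Much Can Be Won

### 5.1 Three Regimes

The profit guaranteed by Theorem 1 is small. We now show that an early win has to be small, and we find its size. Let

$$V_n(N):=\inf_M\ \sup_{\text{schemes}}\ \min_{\mu\in M}P_n^\mu ,$$

where $M$ ranges over classes of at most $N$ environments with persistent edge $\varepsilon$.

**Theorem 4 (Guaranteed profit).** *Let $R>0$ and $N=\lfloor e^{nR}\rfloor$. As $n\to\infty$:*

*(i) if $R\le C$, then $V_n(N)/n\to\varepsilon(1-R/C)$;*

*(ii) if $C<R<\ln(1+\varepsilon)$, then $V_n(N)=e^{-nI(R)+o(n)}$, with $I(R)\in(0,\infty)$ given by (4);*

*(iii) if $R>\ln(1+\varepsilon)$, then $V_n(N)=0$ for all large $n$.*

Thus profit becomes positive at time about $\ln N/\ln(1+\varepsilon)$, and starts to grow linearly at time about $\ln N/C$.

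### 5.2 Proof of Theorem 4

Part (iii) follows from Theorem 2, since passing guarantees 0.

The lower bound in (i) is Theorem 3(i) with uniform weights. For the upper bound, take $R'>C$ and $n_1=\lfloor nR/R'\rfloor$. Lemma 2 gives

$$V_n(N)\le\varepsilon(n-n_1)+\varepsilon n_1\lambda(\tau<n_1)=\varepsilon(n-n_1)+o(1).$$

Now let $R'\downarrow C$.

The upper bound in (ii) is Lemma 2. For the lower bound, let $Z_1,Z_2,\dots$ be independent, with $Z_t=\ln(1\pm\varepsilon)$ with probability $(1\pm\varepsilon)/2$. They have mean $C$ and moment generating function $\psi_\varepsilon$. Cramér's theorem [8] gives

$$q:=\Pr(Z_1+\dots+Z_n\ge\ln2N)=e^{-nI(R)+o(n)},$$

because $R$ lies strictly between the mean and the maximum of $Z_1$.

Given $M$, let $\sigma_t^\nu$ be the sign of the bias of $\nu$ after $x_{<t}$, and put

$$A_\nu=\Big\{x:\prod_{t\le n}(1+\varepsilon\sigma_t^\nu x_t)\ge2N\Big\}.$$

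Under $\lambda$, the signs $\sigma_t^\nu x_t$ are independent and fair. A change of measure therefore gives $\lambda(A_\nu)\le q/(2N)$. Under $\nu$, each sign equals $+1$ with conditional probability at least $(1+\varepsilon)/2$. Coupling with independent signs gives $\nu(A_\nu)\ge q$.

Let $F$ be the indicator of $\bigcup_\nu A_\nu$, and let $F(x_{1:t})$ denote its conditional $\lambda$-expectation. We replicate $F$ by betting, as in [9]. Stake

$$y_t=F(x_{<t},+1)-F(x_{<t},-1)\in[-1,1].$$

The total profit is $2(F-\mathbf E_\lambda F)$. Its expectation under any $\mu\in M$ is at least $2(q-q/2)=q$. ∎

## 6 Independent Rounds

### 6.1 Statement

The balanced class reacts to past outcomes. We now ask what remains true for *product* environments, whose biases $a_t$ depend only on $t$. Let $0<\varepsilon\le\varepsilon'\le1$. Define $T_{\rm ind}$ like $T$, but for classes of product environments with $\varepsilon\le|a_t|\le\varepsilon'$.

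**Theorem 5 (Independent rounds).** *Let $\delta=\varepsilon/\varepsilon'$. There is an absolute constant $c>0$ such that, for $N\ge2/\delta^2$,*

$$\frac{c\,\ln N}{\delta\,\ln^2(2/\delta)}\ \le\ T_{\rm ind}\ \le\ \frac{\ln N}{\ln(1+\delta)}+1 .$$

*If $\delta=1$, then $T_{\rm ind}=\lfloor\log_2N\rfloor+1$.*

For $\varepsilon'=1$, independence therefore saves at most a squared logarithm over Theorem 2. When the edges are comparable, it saves much more. With $N=10^6$ and all edges between 1% and 2%, 35 independent rounds suffice. History-dependent environments with the same range of edges can require more than 1200 rounds, by Lemma 1 with $\eta=1/3$.

### 6.2 Proof of the Upper Bound

Let $\sigma_t^\nu$ be the sign of the bias $a_t^\nu$, and put

$$W_t^\nu=\prod_{s\le t}(1+\sigma_s^\nu x_s/\varepsilon').$$

This wealth can be negative. By independence, however, for all $\mu,\nu\in M$,

$$\mathbf E_\mu W_n^\nu=\prod_{t\le n}(1+\sigma_t^\nu a_t^\mu/\varepsilon')\ge0,\qquad \mathbf E_\mu W_n^\mu\ge(1+\delta)^n.$$

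Stake $y_t=c_n\sum_\nu w_\nu W_{t-1}^\nu\sigma_t^\nu/\varepsilon'$, where $c_n=\varepsilon'(1+1/\varepsilon')^{1-n}$. Then $|y_t|\le1$ for $t\le n$, and the total profit is $c_n(\sum_\nu w_\nu W_n^\nu-1)$. Hence

$$P_n^\mu\ge c_n\big(w_\mu(1+\delta)^n-1\big).$$

Uniform weights give the upper bound. For $\delta=1$ it is attained, since the $2^n$ bias vectors in $\{\pm\varepsilon\}^n$ mix to $\lambda$. ∎

### 6.3 Proof of the Lower Bound

We write the fair coin on $b$ rounds as a mixture of only $O(b^2)$ products, each biased in every round. For an integer $b\ge1$, put

$$J=\lceil\log_2b\rceil,\qquad L=20b,\qquad G=100(J+1),\qquad B_b=L+bG .$$

We use Bernstein's inequality [10]: if $F$ is an entire function of exponential type at most $\rho$ that is bounded on the real line, then $\sup_{\mathbb R}|F'|\le\rho\sup_{\mathbb R}|F|$. Damping by a product of functions $\operatorname{sinc}z=(\sin z)/z$ is a classical device of Ingham [11].

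**Lemma 3.** *No real polynomial $f$ of degree at most $b$ with $f(0)=0$ satisfies $f(z)>G|f'(z)|$ for all real $z$ with $1\le|z|\le L$.*

*Proof.* Suppose that $f$ does, and let $f_*=\max_{[-1,1]}|f|>0$. Integrating $f'/f$ gives $|f(z)|\le f_*e^{|z|/G}$ on $[-L,L]$. Put $\kappa=2e/G$ and

$$F(\theta)=f\big(L\sin(\theta/L)\big)\prod_{j=0}^J\operatorname{sinc}(\kappa\theta/2^j)^{2^j}.$$

This function is entire, of exponential type at most

$$\rho=b/L+\kappa(J+1)=\tfrac1{20}+\tfrac{2e}{100}<\tfrac18.$$

For real $\theta$, let $r=\min\{|\theta|,L\}/G$. The first factor of $F$ has modulus at most $f_*e^r$, and all the others have modulus at most 1. If $r<\frac12$, this gives $|F(\theta)|\le2f_*$.

If $r\ge\frac12$, choose $j\ge0$ with $2^{j-1}\le r<2^j$. Since $r\le b/5$, we have $j\le J$. Moreover $\kappa|\theta|/2^j\ge e$, so the $j$th factor of the product has modulus at most $e^{-2^j}\le e^{-r}$. Thus $|F|\le2f_*$ on the whole real line.

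Choose $z_0\in[-1,1]$ with $|f(z_0)|=f_*$, and put $\theta_0=L\arcsin(z_0/L)$, so that $|\theta_0|<2$. Since $F(0)=0$, Bernstein's inequality gives

$$|F(\theta_0)|\le4\rho f_*<f_*/2.$$

On the other hand, $\operatorname{sinc}z\ge1-z^2/6$ shows that the product at $\theta_0$ is at least $1-\kappa^2\theta_0^2/3>\frac12$. So $|F(\theta_0)|>f_*/2$, a contradiction. ∎

**Lemma 4.** *If $\varepsilon B_b\le\varepsilon'$, then the uniform law on $\{\pm1\}^b$ is a mixture of at most $b(b+1)$ product laws whose biases all have modulus in $[\varepsilon,\varepsilon']$.*

*Proof.* Let $1\le|z|\le L$ and $\beta=\pm B_b$. Choose one round uniformly at random and give it bias $\varepsilon\beta$. Give all other rounds bias $\varepsilon z$. Under this mixture of $b$ products, the product of any $k\ge1$ distinct outcomes has expectation $\varepsilon^kq_k(z,\beta)$, where

$$q_k(z,\beta)=z^k+\tfrac kb(\beta-z)z^{k-1}.$$

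The vectors $q(z,\beta)=(q_1,\dots,q_b)$ form a compact subset of $\mathbb R^b$. Suppose that its convex hull does not contain 0. Then some linear functional is positive on it. Equivalently, some polynomial $f$ of degree at most $b$ with $f(0)=0$ satisfies

$$f(z)+\tfrac1b(\beta-z)f'(z)>0$$

for all such $z$ and $\beta$. Choose the sign of $\beta$ opposite to that of $f'(z)$. Since $B_b-L=bG$, we obtain $f(z)>G|f'(z)|$, contradicting Lemma 3.

So 0 lies in the convex hull. By Carathéodory's theorem, it is a convex combination of at most $b+1$ of the vectors. The corresponding mixture has at most $b(b+1)$ components. All its nontrivial Fourier coefficients vanish, so it is uniform. ∎

Let $b$ be the largest integer with $B_b\le1/\delta$. If there is none, take $b=1$ and use the two biases $\pm\varepsilon$ in place of Lemma 4. In both cases $b\le1/\delta<B_{b+1}$. Hence $b\ge c'/(\delta\ln(2/\delta))$ for an absolute constant $c'>0$, and $b(b+1)\le2/\delta^2\le N$.

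Concatenate $\ell=\lfloor\ln N/\ln(b(b+1))\rfloor\ge1$ independent blocks, and continue with bias $\varepsilon$. This gives at most $N$ product environments, a mixture of which is uniform for $\ell b$ rounds. By $(*)$,

$$T_{\rm ind}>\ell b\ \ge\ \frac{b\,\ln N}{4\ln(2/\delta)}\ \ge\ \frac{c'\ln N}{4\,\delta\ln^2(2/\delta)}.\qquad∎$$

## 7 Outlook

### 7.1 Expert Advice and Testing by Betting

Exponential weighting [3], with the informed schemes as experts and learning rate $\varepsilon$, wins the even-money game after $2d_\mu/\varepsilon^2$ rounds. As far as we know, this order has not been improved before. Theorem 3(iv) shows that no argument using only the informed total profit can improve it.

Algorithms that follow the best expert while risking very little [12, 13] are related to the scheme in Theorem 4(ii). Work on testing by betting optimizes the growth of logarithmic wealth [14] or the time to cross a rejection threshold [15], and is governed by relative entropy. The principle $(*)$ is the easy half of the convex-hull criterion for the existence of a nontrivial test [16]. Our results determine when a small family of favourable sources can first be separated from the fair coin in that sense.

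### 7.2 Resolvability and Mixtures

Splitting a posterior into two nearly equal parts is a standard idea in coding with feedback [17, 18]. In the balanced class, the remaining imbalance is absorbed into the biases, which makes the mixture exactly fair.

The closest work on this side is channel resolvability. Bastani Parizi and Telatar [19] use feedback and variable-length codes to make a channel output approximately uniform. Yu and Tan [20] study approximation in Rényi divergence, including order infinity, without feedback. Theorem 2 requires exact equality at a fixed length.

Chen and Moitra [21] construct mixtures of $O(b^2)$ products that match the uniform law on all moments of degree less than $b$. The quadratic count and the nearly constant bias vectors in Lemma 4 are in the spirit of their construction. Here every moment must vanish, and all biases must lie within a factor $O(b\log b)$ of each other.

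### 7.3 Open Problems

We have not closed the gap of order $\ln^2(2/\delta)$ in Theorem 5. The exact constant in Theorem 2 is also open for general games of slope less than 1. Our lower bound does not cover binary bets with a bookmaker's spread, since no law lets both sides break even. Finally, it would be interesting to find the time to win for structured classes such as hidden Markov sources, where it may be far below the worst case.

## 8 Summary

The time needed for positive expected profit can be much shorter than the time needed to learn the environment. With a persistent edge and any known bound on the horizon, it is at most $d_\mu/\ln(1+\varepsilon)$, and this is optimal for even-money bets and roulette. For even-money bets, dropping either assumption restores the quadratic dependence on $1/\varepsilon$ in Hutter's bound, with sharp leading term $d_\mu/C(\varepsilon)$. Between the two times the guaranteed profit is positive, with exponent $I(R)$. For independent rounds, the ratio of the edges takes the place of their size.
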